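\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Val}{Val}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Dreal}{\mathcal{D}_{real}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{Adversarial Games in Which Winning Implies Learning the Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generator can win the usual GAN game while being far from the target distribution, and under cryptographic assumptions no efficient discriminator prevents this. We show that a change in the rules does prevent it, for every generator architecture. Besides choosing nets, the players pick seeds from a public random sequence, and the referee only runs the nets forward on these seeds.

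In our first game both players have strategies of polynomial size. The generator can always win in an approximate pure equilibrium, and every winning generator is, up to a constant factor and a small additive error, as close to the target in Hellinger distance as the best net in the class. In our second game the players take turns. With $O(p/\eps^2)$ examples, where $p$ is the description length of a generator, optimal play gives Wasserstein distance at most $3\,\OPT+\eps$ in any dimension. For spectrally normalized generators the number of turns does not depend on the dimension either.
\end{abstract}

\section{Introduction}

A Generative Adversarial Net (GAN) \citep{goodfellow} fits a generator by making it play against a discriminator. The attraction of the method is that it asks very little of the generator. The payoff is computed by running the net forward, so the net need not be invertible and its likelihood need not be tractable. The hope is that a generator which wins has learned the target distribution $\Dreal$.

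\citet{arora} showed that this hope fails. The objective generalizes from a moderate number of examples, and the generator can win in an approximate pure equilibrium. But it can win with a distribution whose support is about as small as the discriminator. Stronger objectives, such as the Wasserstein distance \citep{arjovsky} to the training set, do not generalize. They concluded that the setup itself may have to change. This leaves the following question.

\begin{quote}
\emph{Is there a game, refereed with polynomially many examples and forward passes, in which winning implies learning the distribution?}
\end{quote}

Later work suggested that the answer is no. Adding an encoder does not help \citep{arz}. \citet{chen} showed, assuming local pseudorandom generators, that a constant-depth generator far from the target can fool all discriminators of polynomial size. The known positive results either restrict the architecture, for instance to invertible or injective nets \citep{bai}, or need a number of examples exponential in the intrinsic dimension \citep{chakraborty}. Classical estimators \citep{yatracos,baraud} do learn any small class from few examples. However, they must evaluate densities, and for a general net this means integrating over all of its seeds.

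\subsection{Our Contributions}

We show that the answer is yes, for every architecture and with no unproved assumption.

Section~\ref{sec:barrier} explains what has to change. If one-way functions exist, then no efficient objective that generalizes uniformly over the players' strategies can guarantee learning. So the players must be allowed to tailor part of their strategy to individual examples.

In Section~\ref{sec:race} we define the \emph{race}. The discriminator is a rival generator. For each example, both players search a public random sequence of seeds for one that reproduces the example, and the earlier find wins. Winning this game implies closeness in Hellinger distance (Theorem~\ref{thm:learn}), and so rules out mode collapse when the target is close to some net in the class. It also implies closeness in Wasserstein distance, up to a factor of about the square root of the seed dimension (Theorem~\ref{thm:raceW}). For any target, a mixture of $O(1/\eps^2)$ nets wins in an approximate pure equilibrium (Theorem~\ref{thm:exist}), and averaging with best responses converges to a winning mixture (Theorem~\ref{thm:converge}).

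In Section~\ref{sec:rally} we define the \emph{rally}, in which the players take turns moving a point with their nets. Its value tracks the true Wasserstein distance from $O(p/\eps^2)$ examples, and optimal play comes within a factor $3$ of the best net (Theorem~\ref{thm:rally}).

These theorems say what it means to win. They do not say that good strategies are easy to find, and in the worst case they cannot be (Section~\ref{sec:barrier}).

The ingredients come from several places. That hashing gives short certificates of large probability is due to \citet{gs}. It was used for inference by \citet{ermon}, and for likelihood bounds in generative models by \citet{grover}. Our random sequences are a pairwise independent version of the Poisson races of \citet{maddison} and \citet{lielgamal}. The statistic that the race computes is the robust test of \citet{suresh}, a relative of $\rho$-estimation \citep{baraud}. The rally computes Sinkhorn's iteration \citep{cuturi}, and selects a net by the minimum distance method \citep{yatracos,ms}. To our knowledge, the two games and their guarantees for arbitrary generators are new.

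\section{Preliminaries}\label{sec:prelim}

\noindent{\bf Notations.} Data lie in a compact metric space $(\X,\dist)$ of diameter at most $1$, usually a subset of $\R^d$. There are $m$ training examples $x_1,\dots,x_m$, drawn independently from an arbitrary distribution $\Dreal$ on $\X$. Logarithms are natural, and $C$ denotes a sufficiently large universal constant. In Sections~\ref{sec:race} and~\ref{sec:rally} we treat arithmetic on real numbers as exact.

\medskip\noindent{\bf Generators.} A net $G_u:\R^\ell\to\X$ is any measurable map. Applied to a standard Gaussian \emph{seed} $h$, it produces a distribution $\D_u$. The parameters $u\in\U$ are described by $p\ge1$ bits, so $|\U|\le 2^p$. For nets that are Lipschitz in bounded real parameters, rounding makes $p$ the number of parameters times a logarithm. We write $L$ for a bound on the Lipschitz constants of the maps $h\mapsto G_u(h)$, and allow $L=\infty$.

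\medskip\noindent{\bf Distances between distributions.} The Wasserstein and Hellinger distances are
\[
d_W(\mu,\nu)=\sup_{f\ 1\text{-Lipschitz}}\ \E_\mu f-\E_\nu f,\qquad
d_H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2 .
\]
Total variation distance lies between $d_H^2/2$ and $d_H$, and Jensen--Shannon divergence is within constant factors of $d_H^2$. We write $d_{W_2}\ge d_W$ for the least root-mean-square distance in a coupling.

Let $n(\delta)$ be the least $n\ge1$ such that every $\D_u$ is within $\delta$ in $d_{W_2}$ of a distribution on at most $e^n$ points of $\X$. If $\X\subset\R^d$ and $\delta<1$, then $n(\delta)=O(d\log(2/\delta))$ for any nets. If $L<\infty$, clipping and rounding each coordinate of the seed gives
\begin{equation}\label{eq:n}
n(\delta)=O\big(\ell\log(2+L\sqrt\ell/\delta)\big).
\end{equation}

\noindent{\bf Winning and equilibrium.} The generator chooses a strategy $s$ to minimize a payoff $F(s,s')$, and the discriminator chooses $s'$ to maximize it. We say that $s$ \emph{$\eta$-wins} if $F(s,s')\le\eta$ for all $s'$. Following \citet{arora}, a pair $(s,s')$ is an \emph{$\eta$-approximate equilibrium} if, for some $V$, we have $F(s,\cdot)\le V+\eta$ and $F(\cdot,s')\ge V-\eta$. For mixed strategies, $F$ denotes the expected payoff.

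\section{Why the objective has to change}\label{sec:barrier}

Consider any payoff $F(s,s';S)\in[-1,1]$ computed by circuits of size $\mathrm{poly}(d)$. Here $S$ consists of the training examples and the referee's random bits. The strategies are bit strings, and each $s$ describes a distribution $Q_s$. Say that $F$ \emph{generalizes uniformly} with error $\eps$ if, with probability at least $0.9$,
\[
|F(s,s';S)-\E_S F(s,s';S)|\le\eps\qquad\text{for all }s,s'.
\]
With enough examples the usual GAN objectives have this property, with or without encoders. The argument of \citet{chen} extends to every such objective.

\begin{theorem}\label{thm:barrier}
Assume that there are one-way functions secure against polynomial-size circuits. Then there are two targets on $\{0,1/\sqrt d\}^d$, each produced by a generator of polynomial size, with the following property. Suppose $F$ generalizes uniformly with error $\eps$ on both, and $d$ is large. Then for one of the targets there is a strategy $s$ with $d_W(Q_s,\Dreal)\ge1/5$ which, with probability at least $0.9$, minimizes $\max_{s'}F(s,s';S)$ to within $2\eps+d^{-\omega(1)}$.
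\end{theorem}

All omitted proofs are in Appendix~\ref{app}. The two targets are the uniform distribution and a pseudorandom one. For the class made of these two generators, a successful learner tells them apart. So under the same assumption, any game that guarantees learning must sometimes be hard to play well. What we can ask is that it be easy to referee.

\section{A game in which winning implies learning}\label{sec:race}

Suppose the generator has density $q$, and the discriminator believes that the target has density $q'$. By the analysis of \citet{goodfellow}, it should then output $q'/(q+q')$. The referee cannot compute this ratio. We will have the players produce a coin with this bias instead.

\subsection{Lotteries}

\begin{definition}
A \emph{stream} is given by independent uniform vectors $\alpha,\beta\in[0,1)^{\ell+1}$. Its \emph{ticket} number $i=0,1,2,\dots$ is the point $i\alpha+\beta \bmod 1$. The inverse Gaussian distribution function turns the first $\ell$ coordinates into the ticket's \emph{seed} $h$. The last coordinate $\theta$ gives its \emph{arrival time} $t=i+\theta$. A \emph{lottery} consists of $K$ independent streams.
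\end{definition}

A ticket exponentially far along a stream has a short name, and the referee can compute it directly. Given a weight function $w\ge0$ on seeds, call $t/w(h)$ the \emph{finishing time} of a ticket. The fastest ticket reveals the mean of $w$.

\begin{lemma}\label{lem:lottery}
Let $q=\E_h w(h)\in(0,\infty)$, and let $t^*$ be the least finishing time in a lottery.
\begin{enumerate}
\item[(a)] $t^*$ can be coupled with a standard exponential variable $Z$ so that
\[
|\log(Kq\,t^*)-\log Z|\le Z/K .
\]
\item[(b)] If $t'$ is the least finishing time in an independent lottery, for a weight function with mean $q'\in(0,\infty)$, then
\[
\Big|\E\,\mathrm{sign}(t^*-t')-\frac{q'-q}{q'+q}\Big|\le \frac2K .
\]
\end{enumerate}
\end{lemma}

If $w$ is positive and varies by a factor of at most $e^\Lambda$, then no ticket with $i\ge e^\Lambda$ beats ticket $0$ of its stream. So we may restrict the players to $i<e^\Lambda$ without changing $t^*$.

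\subsection{The race}

To measure how well a seed reproduces an example we use a \emph{channel}. This is a positive density $\kappa(y\mid x)$ that is easy to sample and evaluate. We write $\kappa\mu$ for the law of $y$ when $x\sim\mu$.

\begin{example}\label{ex:finite}
If $\X$ is finite, as it is for digital images, let $y=x$ with probability $1-\eps$, and let $y$ be uniform otherwise.
\end{example}

\begin{example}\label{ex:gauss}
If $\X\subset\R^d$, pick $j\in\{0,\dots,J\}$ with probability proportional to $4^{-j}$. Output $y=(j,\,x+2^{-j}g)$, where $g$ is a standard Gaussian vector.
\end{example}

A \emph{$T$-mixture} is a distribution $Q=\sum_{j=1}^T\lambda_j\D_{u_j}$ whose weights lie in $\{0,1,2^{-1},\dots,2^{-T}\}$. Given $y$, it defines the weight function
\[
w(h)=\sum_j\lambda_j\,\kappa\big(y\mid G_{u_j}(h)\big).
\]
The mean of $w$ is the density of $\kappa Q$ at $y$. A single net is a special case.

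\begin{definition}[The race]
The referee passes the examples through the channel to get $y_1,\dots,y_m$. It sets up $r$ \emph{heats} for each $y_i$, with an independent lottery for each player in each heat. All of this is made public. Then the players move simultaneously.
\begin{itemize}
\item The generator chooses a $T$-mixture $Q$, and one ticket for each heat.
\item The discriminator either passes, or chooses one net $u'\in\U$ and one ticket for each heat.
\end{itemize}
In a heat for $y_i$, each ticket is timed using its owner's weight function at $y_i$, and the faster ticket wins. The payoff is the fraction of heats won by the discriminator minus the fraction won by the generator. It is $0$ if the discriminator passes.
\end{definition}

The referee makes $(T+1)mr$ forward passes. Let $\Lambda$ be an upper bound on $\log\frac{\kappa(y_i\mid x)}{\kappa(y_i\mid x')}$ over all $i,x,x'$. Then a ticket takes $O(\Lambda+\log K)$ bits. In Example~\ref{ex:finite} we can take $\Lambda=\log(|\X|/\eps)$, and in Example~\ref{ex:gauss} we can take $\Lambda=4^J(1+\max_i\|g_i\|)$. So strategies have polynomial size when $2^J$ is polynomial.

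The race avoids Theorem~\ref{thm:barrier} because a good ticket for one example is useless on a fresh one. What generalizes is the payoff after the tickets have been optimized.

\subsection{Winning implies learning}

For the rest of this section fix $\eps\in(0,1)$ and $T\ge1$, and assume
\begin{equation}\label{eq:setting}
m\ge \frac{CB}{\eps},\qquad r,K\ge\frac C\eps,\qquad\text{where } B=T\big(p+\log(T+2)\big).
\end{equation}
Theorems~\ref{thm:learn}--\ref{thm:converge} all hold on a single event of probability at least $1-e^{-p}$ over the examples and the referee's randomness.

\begin{theorem}\label{thm:learn}
Let $\OPT_H=\min_u d_H(\kappa\D_u,\kappa\Dreal)$.
\begin{enumerate}
\item[(a)] If a strategy with mixture $Q$ $\eta$-wins, then
\[
d_H(\kappa Q,\kappa\Dreal)\le 8\,\OPT_H+3\sqrt{\eta+\eps}.
\]
For a mixed strategy the same bound holds in root mean square.
\item[(b)] Some strategy that uses a single net $(6\,\OPT_H^2+\eps)$-wins.
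\end{enumerate}
\end{theorem}

The idea is that the discriminator can always play the best net in the class. A generator far from that net then loses more heats than it wins, however it picks its tickets.

With $T=1$, the two parts show that a minimax strategy has error $O(\OPT_H+\sqrt{p/m})$. For the channel of Example~\ref{ex:finite} we have $d_H(\kappa\mu,\mu)\le\sqrt{2\eps}$ for every $\mu$. Since a channel never increases $d_H$, part (a) gives
\[
d_H(Q,\Dreal)\le 8\min_u d_H(\D_u,\Dreal)+6\sqrt{\eta+\eps}.
\]
A winner therefore gives \emph{every} set its true probability, up to this error. In particular it cannot drop modes of larger total mass.

Hellinger distance is unforgiving when the target lies slightly off the range of the nets. The channel of Example~\ref{ex:gauss} handles this case.

\begin{theorem}\label{thm:raceW}
Use the channel of Example~\ref{ex:gauss} with $J\ge1$, and let $n=n(2^{-J})+\log(T+1)$. If a strategy with mixture $Q$ $\eta$-wins, then
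\[
d_W(Q,\Dreal)\le CJ\sqrt n\,\Big(\min_u d_{W_2}(\D_u,\Dreal)+2^{-J}+\sqrt{\eta+\eps}\Big).
\]
\end{theorem}

For Lipschitz nets the factor in front is $\tilde O(\sqrt\ell)$ by \eqref{eq:n}, and additive error $\delta$ takes $\tilde O(Tp\ell/\delta^2)$ examples. Neither depends on $d$.

\subsection{Existence of equilibrium and convergence}

The generator of \citet{arora} wins whatever the target is, using a mixture whose size grows with the discriminator. The generator can also always win the race, and the size of its mixture depends only on the accuracy.

\begin{theorem}\label{thm:exist}
If $T\ge C/\eps^2$, then some pure strategy $\eps$-wins. Together with passing, it forms an $\eps$-approximate pure equilibrium. Moreover, in every $\eta$-approximate equilibrium, pure or mixed, the generator $(\eps+2\eta)$-wins, so Theorem~\ref{thm:learn}(a) applies to it.
\end{theorem}

The proof samples nets from an optimal mixed strategy. To avoid a union bound over the discriminator's nets, we use an argument of \citet{charikar} from voting theory.

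\citet{arora} also showed that best responses can cycle in the usual game. In the race, a simple averaging rule converges. It resembles the boosting of \citet{adagan}.

\begin{theorem}\label{thm:converge}
Suppose $T\ge 1+2\Lambda/\eps$. Let the generator start from any single net and always use its fastest tickets. While the discriminator has a reply with payoff above $\eps$, take any such reply, with net $u'$, and replace $Q$ by $(Q+\D_{u'})/2$. This process reaches an $\eps$-winning strategy after at most $2\Lambda/\eps$ updates.
\end{theorem}

\noindent\emph{Remark.} Lemma~\ref{lem:lottery} applies to any nonnegative unbiased estimate of the density, such as the importance weights of an encoder. If these weights are at most $A$ times their mean, then by \eqref{eq:tail} below the fastest ticket has number at most $A$, except with probability $2^{-K}$. So a good encoder makes the search for tickets easy. Our theorems do not need one to exist.

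\section{A game whose value is the Wasserstein distance}\label{sec:rally}

Theorem~\ref{thm:raceW} loses a factor that grows with the seed dimension. We now remove this loss by letting the players take turns.

\begin{definition}[Rally]
A rally of length $k$ at temperature $\tau$ has two players, each holding a net, and a ball placed at a point of $\X$. The players alternate for $k$ turns, starting with the \emph{server}. On each turn the referee draws a fresh lottery, and the player to move picks a ticket, with seed $h$ and arrival time $t$. The ball moves from its position $x$ to $x'=G(h)$, where $G$ is that player's net. The player pays the opponent
\[
\dist(x,x')+\tau\log t .
\]
Ticket numbers are restricted to $i<e^{2/\tau}$.
\end{definition}

A player pays for moving the ball far, and for waiting for a rare seed. A good move lands the ball nearby, in a place that the opponent's net seldom reaches.

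\begin{definition}[The rally game]
The generator names $u\in\U$, and then the discriminator names $u'\in\U$. Two rallies follow. In both, the server holds $G_{u'}$ and the other player holds $G_u$. In the first, the generator serves from a fresh sample of $\D_u$. In the second, the discriminator serves from a uniformly random training example. The payoff is the expected net amount that the discriminator receives.
\end{definition}

The referee needs one forward pass and one distance per turn. The game has perfect information, finitely many turns and finitely many moves per turn. So backward induction gives an exact pure equilibrium. Let $\Val(u)$ be the value of the game once $u$ has been named.

\begin{theorem}\label{thm:rally}
Let $\eps\in(0,1)$, $n=n(\eps/10)$ and $L_*=\min\{L,1/2\}$. Choose
\[
\tau=\frac{\eps}{10n},\qquad
k=\Big\lceil C\Big(\frac{L_*^2\,n}{\eps^2}+\log\frac2\eps\Big)\Big\rceil,\qquad
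K=\Big\lceil \frac{2k}{n}\Big\rceil,\qquad
m\ge\frac{Cp}{\eps^2}.
\]
Let $\OPT=\min_u d_W(\D_u,\Dreal)$. With probability at least $1-e^{-p}$ over the examples, every $u\in\U$ satisfies
\[
d_W(\D_u,\Dreal)-2\,\OPT-\eps\ \le\ \Val(u)\ \le\ d_W(\D_u,\Dreal)+\eps .
\]
In particular, if $u$ minimizes $\Val$ to within $\eta$, then
\[
d_W(\D_u,\Dreal)\le3\,\OPT+\eta+2\eps .
\]
\end{theorem}

When the target belongs to the class, $\Val(u)$ is the true Wasserstein distance up to $\eps$, for all $u$ at once. The distance from $\D_u$ to the training set needs exponentially many examples to do this.

The length of the game is polynomial for any nets with outputs in $\R^d$. It is much smaller for spectrally normalized nets. Suppose $G_u(h)=g_u(h/\sqrt\ell)$, so that the input has length about $1$, and suppose $g_u$ is $M$-Lipschitz with $M\ge1$. Then \eqref{eq:n} gives
\[
k=O\big(M^2\eps^{-2}\log(2M/\eps)\big),
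\]
whatever the values of $d$, $\ell$ and $p$.

The theorem holds for every metric, including the discrete metric on a finite set, where $d_W$ is total variation. In that case no method that outputs a member of the class can improve the factor $3$ with a number of examples depending only on $p$ and $\eps$ \citep{bkm}.

The proof shows that the value of a rally, as a function of the starting point, is a $1$-Lipschitz discriminator that is nearly optimal for separating $\D_u$ from $\D_{u'}$. By Lemma~\ref{lem:lottery}, one turn of optimal play performs one step of Sinkhorn's iteration on these two distributions themselves, rather than on samples from them. There are at most $4^p$ such discriminators, so they generalize.

\medskip\noindent\emph{Remark.} Any computation in polynomial space can be turned into a game with polynomially many turns \citep{cks}. That generic route gives a game about machine configurations, and does not give the dimension-free length above. Note also that a strategy for the rally is a rule for responding to the history of play. Each move is short, but the rule itself may have no short description.

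\section{Conclusions}

The failure of GANs to guarantee distribution learning is caused by the rules of the game. It is not forced by having few examples, or by using the generator only through forward passes. Once the players also choose seeds, winning implies learning for every architecture, and pure equilibria still exist, approximately in the race and exactly in the rally.

Two questions remain. First, we do not know whether a simultaneous game with strategies of polynomial size can achieve a constant factor in Wasserstein distance. Second, our payoffs are not smooth in the tickets, and we have run no experiments. It would be valuable to find relaxations that backpropagation can optimize on natural data and that keep part of the guarantee.

\appendix
\section{Omitted Proofs}\label{app}

Standard concentration and entropy inequalities used below can be found in \citet{blm}.

\subsection{Omitted Proofs for Section~\ref{sec:barrier}}

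\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Let $P_0$ be uniform. By \citet{hill}, there is a polynomial-size generator using at most $d/10$ random bits whose output $P_1$ no polynomial-size circuit distinguishes from $P_0$ with inverse polynomial advantage. A uniform string is within Hamming distance $d/4$ of the support of $P_1$ with probability at most $2^{d/10}e^{-d/8}=o(1)$. Hence $d_W(P_0,P_1)\ge1/2-o(1)$.

Let $F_b(s,s')=\E_SF(s,s';S)$ when the target is $P_b$. Hardwiring $s,s'$ and replacing the examples one at a time shows that $\max_{s,s'}|F_0-F_1|=d^{-\omega(1)}$. So under either target, with probability at least $0.9$, the payoff is uniformly within $\eps+d^{-\omega(1)}$ of $F_0$. On this event, a fixed minimax strategy $s$ for $F_0$ is optimal to within $2\eps+d^{-\omega(1)}$. By the triangle inequality, $Q_s$ is at distance at least $1/4-o(1)$ from one of the targets.
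\end{proof}

\subsection{Omitted Proofs for Section~\ref{sec:race}}

\begin{proof}[Proof of Lemma~\ref{lem:lottery}]
The point $i\alpha+\beta$ is uniform modulo $1$ and independent of $\alpha$. For $j\ne i$, the difference $(j-i)\alpha$ is also uniform. So the tickets of a stream are uniform and pairwise independent.

Let $Y$ count the tickets of one stream with finishing time at most $s/q$. For a Gaussian $h$ and an independent uniform $\theta$,
\[
\E Y=\sum_{i\ge0}\Pr[i+\theta\le s\,w(h)/q]=\E[s\,w(h)/q]=s .
\]
In particular $Y$ is finite, so a fastest ticket exists. Pairwise independence gives $\E Y^2\le s+s^2$. By Markov's inequality and Cauchy--Schwarz, $\frac{s}{1+s}\le\Pr[Y>0]\le s$. The $K$ streams are independent, so $X=Kq\,t^*$ satisfies
\begin{equation}\label{eq:tail}
(1-s/K)_+^K\le\Pr[X>s]\le(1+s/K)^{-K}.
\end{equation}
The outer expressions are the tails of $K(1-e^{-Z/K})$ and $K(e^{Z/K}-1)$. Coupling by quantiles gives
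\[
Ze^{-Z/K}\le K(1-e^{-Z/K})\le X\le K(e^{Z/K}-1)\le Ze^{Z/K},
\]
which proves (a).

For (b), couple the two lotteries with independent exponentials $Z,Z'$. The variable $\mathrm{sign}(Z/q-Z'/q')$ has mean $\frac{q'-q}{q'+q}$. It equals $\mathrm{sign}(t^*-t')$ unless
\[
|\log(Z/Z')-\log(q/q')|\le(Z+Z')/K .
\]
Now $\log(Z/Z')$ is independent of $Z+Z'$ and has the logistic density, which is at most $1/4$. So this event has probability at most $\frac14\cdot\frac{2\E[Z+Z']}{K}=\frac1K$.
\end{proof}

\paragraph{The good event.} Let $q$ and $q'$ be the densities of $\kappa Q$ and $\kappa\D_{u'}$, and define
\[
A(Q,u')=\frac1m\sum_{i=1}^m\frac{q'(y_i)-q(y_i)}{q'(y_i)+q(y_i)} .
\]
Let $F^*(Q,u')$ be the payoff when both players use their fastest tickets. A slower ticket can only hurt the player who uses it. Let $u^*$ attain $\OPT_H$.

\begin{lemma}\label{lem:event}
Under \eqref{eq:setting}, with probability at least $1-e^{-p}$, all $T$-mixtures $Q$ and all $u'\in\U$ satisfy
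\begin{align}
|F^*(Q,u')-A(Q,u')|&\le\eps/2,\label{eq:ev1}\\
A(Q,u^*)&\ge\tfrac18\,d_H(\kappa Q,\kappa\D_{u^*})^2-6\,\OPT_H^2-\eps/2.\label{eq:ev2}
\end{align}
\end{lemma}

\begin{proof}
There are at most $e^B$ mixtures, and at most $e^{2B}$ pairs $(Q,u')$. Fix a pair and condition on the $y_i$. The $mr$ heats are independent. By Lemma~\ref{lem:lottery}(b), the mean of $F^*$ is within $2/K\le\eps/4$ of $A$. By Hoeffding's inequality, \eqref{eq:ev1} fails for this pair with probability at most $2e^{-mr\eps^2/32}\le e^{-4B}$.

For \eqref{eq:ev2}, fix $Q$. Let $q$, $q^*$ and $a$ be the densities of $\kappa Q$, $\kappa\D_{u^*}$ and $\kappa\Dreal$. Put
\[
\psi=\frac{q^*-q}{q^*+q},\qquad \Delta=\int\frac{(q^*-q)^2}{q^*+q},\qquad \gamma=\OPT_H .
\]
Since $(\sqrt q+\sqrt{q^*})^2\ge q+q^*$, we have $\Delta\ge d_H(\kappa Q,\kappa\D_{u^*})^2$. From $\int(q^*+q)\psi=0$ and $\int(q^*-q)\psi=\Delta$ we get $\int q^*\psi=\Delta/2$. Also $\|\sqrt{q^*}\,\psi\|_2\le\sqrt\Delta$. As $|\psi|\le1$, this gives $\|\sqrt a\,\psi\|_2\le\sqrt\Delta+\gamma$. By Cauchy--Schwarz,
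\[
\int a\psi=\frac\Delta2+\int(\sqrt a-\sqrt{q^*})(\sqrt a+\sqrt{q^*})\psi
\ \ge\ \frac\Delta2-\gamma(2\sqrt\Delta+\gamma)\ \ge\ \frac\Delta4-5\gamma^2 .
\]
The variance $v$ of $\psi(y_i)$ is at most $\int a\psi^2\le2\Delta+2\gamma^2$. By Bernstein's inequality, except with probability $e^{-z}$,
\[
A(Q,u^*)\ge\int a\psi-\sqrt{\frac{2vz}m}-\frac{4z}{3m}
\ge\int a\psi-\frac v{16}-\frac{10z}m
\ge\frac\Delta8-6\gamma^2-\frac{10z}m .
\]
Take $z=3B$, so that $10z/m\le\eps/2$. The two union bounds give total failure probability at most $2e^{-2B}\le e^{-p}$.
\end{proof}

The remaining proofs for Section~\ref{sec:race} assume \eqref{eq:ev1} and \eqref{eq:ev2}.

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
(a) Let the discriminator play $u^*$ with its fastest tickets. This strategy does not depend on the generator's. Against any strategy with mixture $Q$ it earns at least
\[
F^*(Q,u^*)\ge\tfrac18\,d_H(\kappa Q,\kappa\D_{u^*})^2-6\,\OPT_H^2-\eps .
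\]
So an $\eta$-winning strategy has $d_H(\kappa Q,\kappa\D_{u^*})^2\le48\,\OPT_H^2+8(\eta+\eps)$, in expectation if it is mixed. The triangle inequality finishes the proof, since $1+\sqrt{48}<8$.

(b) Let the generator play $\D_{u^*}$ with its fastest tickets. By antisymmetry and \eqref{eq:ev2},
\[
A(\D_{u^*},u')=-A(\D_{u'},u^*)\le6\,\OPT_H^2+\eps/2
\]
for every $u'$. Now apply \eqref{eq:ev1}.
\end{proof}

\paragraph{From Hellinger to Wasserstein distance.} We compare the two distances through the Gaussian channel.

\begin{lemma}\label{lem:scales}
For the channel of Example~\ref{ex:gauss} and distributions $\mu,\nu$ on $\X$:
\begin{enumerate}
\item[(a)] $d_H(\kappa\mu,\kappa\nu)\le\frac12\sqrt{J+1}\;d_{W_2}(\mu,\nu)$.
\item[(b)] If $\mu$ and $\nu$ are supported on a finite set $S$, then
\[
d_W(\mu,\nu)\le C\sqrt{\log(2|S|)}\,\big(2^{-J}+\sqrt{J+1}\;d_H(\kappa\mu,\kappa\nu)\big).
\]
\end{enumerate}
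\end{lemma}

\begin{proof}
Put $\sigma_j=2^{-j}$. Let $\mu_j,\nu_j$ be the convolutions of $\mu,\nu$ with $N(0,\sigma_j^2I)$, and let $H_j=d_H(\mu_j,\nu_j)$. Then
\begin{equation}\label{eq:Hsum}
\sum_{j=0}^J\sigma_j^2H_j^2=c\,d_H(\kappa\mu,\kappa\nu)^2,\qquad c=\sum_{j=0}^J\sigma_j^2\in[1,4/3].
\end{equation}

(a) The squared Hellinger distance between $N(x,\sigma^2I)$ and $N(x',\sigma^2I)$ is $2-2e^{-\|x-x'\|^2/(8\sigma^2)}\le\|x-x'\|^2/(4\sigma^2)$. Since $d_H^2$ is jointly convex, $\sigma_j^2H_j^2\le d_{W_2}(\mu,\nu)^2/4$. Sum over $j$.

(b) Let $\rho(y)$ be a nearest point of $S$ to $y$. If $x\in S$ and $x'=\rho(x+\sigma g)\ne x$, then
\[
\|x'-x\|\le2\sigma\Big\langle g,\frac{x'-x}{\|x'-x\|}\Big\rangle .
\]
The largest of $|S|$ squared standard Gaussians has mean at most $4\log(2|S|)$. Hence, with $R=4\sqrt{\log(2|S|)}$,
\begin{equation}\label{eq:decode}
\E\|\rho(x+\sigma g)-x\|^2\le R^2\sigma^2\qquad(x\in S).
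\end{equation}
Let $f$ be $1$-Lipschitz, shifted so that $|f|\le1$ on $S$. Define $f_0=f\circ\rho$ and
\[
f_j(y)=f_0(y)-\E_{g'} f_0(y+\sqrt3\,\sigma_jg')\qquad(1\le j\le J).
\]
Since $\sigma_j^2+3\sigma_j^2=\sigma_{j-1}^2$, the following sum telescopes:
\[
\sum_{j=0}^J\E f_j(x+\sigma_jg)=\E f_0(x+\sigma_Jg).
\]
For $x\in S$, the right side is within $R\sigma_J$ of $f(x)$, by \eqref{eq:decode}. Also, Jensen's inequality and \eqref{eq:decode} at scales $\sigma_j$ and $\sigma_{j-1}$ show that $f_j(x+\sigma_jg)$ has $L^2$ norm at most $3R\sigma_j$. This holds for $j=0$ too, since $|f_0|\le1$. By Cauchy--Schwarz,
\[
\E_{\mu_j}f_j-\E_{\nu_j}f_j\le H_j\big(\|f_j\|_{L^2(\mu_j)}+\|f_j\|_{L^2(\nu_j)}\big)\le6R\sigma_jH_j .
\]
So $\E_\mu f-\E_\nu f\le2R\sigma_J+6R\sum_j\sigma_jH_j$. Now apply Cauchy--Schwarz and \eqref{eq:Hsum}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:raceW}]
Let $u$ attain $\omega=\min_ud_{W_2}(\D_u,\Dreal)$. By Lemma~\ref{lem:scales}(a), $\OPT_H\le d_H(\kappa\D_u,\kappa\Dreal)=O(\sqrt J\,\omega)$. Approximating each net separately gives distributions $\mu$ and $\nu$ within $2^{-J}$ in $d_{W_2}$ of $Q$ and $\D_u$ respectively, supported together on at most $e^n$ points. Theorem~\ref{thm:learn}(a), Lemma~\ref{lem:scales}(a) and the triangle inequality give
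\[
d_H(\kappa\mu,\kappa\nu)=O\big(\sqrt J(\omega+2^{-J})+\sqrt{\eta+\eps}\big).
\]
Finally $d_W(Q,\Dreal)\le d_W(\mu,\nu)+2\cdot2^{-J}+\omega$, and Lemma~\ref{lem:scales}(b) bounds the first term.
\end{proof}

\paragraph{Equilibrium and convergence.}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
The matrix $A(\D_u,u')$ is antisymmetric. By the minimax theorem there is a distribution $\pi$ on $\U$ with $\E_{u\sim\pi}A(\D_u,u')\le0$ for all $u'$. Let $T'$ be the largest power of two not exceeding $T$. Draw $u_1,\dots,u_{T'}$ independently from $\pi$, and let $Q$ be their uniform mixture.

Write $q_u$ for the density of $\kappa\D_u$. Let $\delta_i$ be the largest difference between the distribution function of $q_u(y_i)$ under $u\sim\pi$ and its empirical version from these draws. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart} states that $\Pr[\delta_i>s]\le2e^{-2T's^2}$. So $\E\delta_i\le2/\sqrt{T'}$, and we can fix the draws so that $\frac1m\sum_i\delta_i\le2/\sqrt{T'}$.

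For every $b>0$, the function $z\mapsto\frac{b-z}{b+z}$ on $[0,\infty)$ is convex and has total variation $2$. By Jensen's inequality and integration by parts, every $u'$ satisfies
\[
A(Q,u')\le\frac1{T'}\sum_{j}A(\D_{u_j},u')\le\E_{u\sim\pi}A(\D_u,u')+\frac2m\sum_i\delta_i\le\frac4{\sqrt{T'}}\le\frac\eps2 .
\]
By \eqref{eq:ev1}, $Q$ with its fastest tickets $\eps$-wins. Passing guarantees the discriminator $0$, so the pair is an $\eps$-approximate pure equilibrium with $V=0$.

In any $\eta$-approximate equilibrium with value $V$, the generator could switch to this strategy, so $V-\eta\le\eps$. Its equilibrium strategy therefore concedes at most $V+\eta\le\eps+2\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converge}]
Consider the potential $\frac1m\sum_i\log q(y_i)$, where $q$ is the density of $\kappa Q$. Any two of its values differ by at most $\Lambda$. With $\psi=\frac{q'-q}{q'+q}$ we have
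\[
\log\frac{q+q'}{2q}=-\log(1-\psi)\ge\psi .
\]
So an update of a $T$-mixture raises the potential by at least $A(Q,u')$, which exceeds $\eps/2$ by \eqref{eq:ev1}. After $j$ updates, $Q$ has $j+1$ components whose weights are powers of two and at least $2^{-j}$. By induction, every $j$ that is reached satisfies $j\le2\Lambda/\eps\le T-1$, and $Q$ remains a $T$-mixture. When no update is possible, the generator $\eps$-wins.
\end{proof}

\subsection{Omitted Proofs for Section~\ref{sec:rally}}

Fix $u,u'$, and use the parameters of Theorem~\ref{thm:rally}. Let $\mu_j$ be the distribution of the net that moves when $j$ turns remain. Thus $\mu_k=\D_{u'}$ and $\mu_{k-1}=\D_u$, and we extend the sequence with period two. Define
\[
(S_jf)(x)=-\tau\log\E_{y\sim\mu_j}\exp\Big(\frac{f(y)-\dist(x,y)}\tau\Big),\qquad
\varphi_0=0,\qquad\varphi_j=S_j\varphi_{j-1}.
\]
These are Sinkhorn's iterates. Each $\varphi_j$ is $1$-Lipschitz. The operator $S_j$ does not increase distances in the supremum norm, and $S_j(f+c)=S_jf-c$ for a constant $c$.

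Let $R_j(x)$ be the expected net payment, under optimal play, of the player to move when the ball is at $x$ and $j$ turns remain.

\begin{lemma}\label{lem:value}
$R_k$ is $1$-Lipschitz, and $R_k-\varphi_k$ is uniformly within $k\tau/K$ of a constant.
\end{lemma}

\begin{proof}
We have $R_0=0$. If $G$ is the net that moves, then
\[
R_j(x)=\E\min_{\text{tickets}}\big[\dist(x,G(h))+\tau\log t-R_{j-1}(G(h))\big].
\]
This is an average of minima of $1$-Lipschitz functions of $x$, so it is $1$-Lipschitz. It equals $\tau\E\log t^*$ for the weight function
\[
w(h)=\exp\Big(\frac{R_{j-1}(G(h))-\dist(x,G(h))}{\tau}\Big).
\]
This function varies by a factor of at most $e^{2/\tau}$, so the restriction on ticket numbers does not affect $t^*$. By Lemma~\ref{lem:lottery}(a),
\[
|R_j(x)-(S_jR_{j-1})(x)-c|\le\tau/K,\qquad c=\tau(\E\log Z-\log K).
\]
The claim follows by induction from the two properties of $S_j$.
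\end{proof}

The next lemma follows the usual analysis of Sinkhorn's iteration \citep{awr}. In the spirit of \citet{ghosal}, a transport inequality replaces Pinsker's inequality. This is what makes the length of the rally dimension-free.

\begin{lemma}\label{lem:sinkhorn}
$\E_{\D_u}\varphi_k-\E_{\D_{u'}}\varphi_k\ge d_W(\D_u,\D_{u'})-0.4\,\eps$.
\end{lemma}

\begin{proof}
For $1$-Lipschitz $f$ and real $s$, we have $\log\E_{\mu_j}e^{s(f-\E f)}\le s^2L_*^2/2$. This is Gaussian concentration when $L_*=L$, and Hoeffding's lemma when $L_*=1/2$. By the variational formula for relative entropy, every distribution $\lambda$ then satisfies
\begin{equation}\label{eq:T1}
d_W(\lambda,\mu_j)\le L_*\sqrt{2\,\KL(\lambda\|\mu_j)} .
\end{equation}

\emph{Step 1: a large gap forces progress.} For $j\ge1$ put
\[
V_j=\E_{\mu_{j+1}}\varphi_j+\E_{\mu_j}\varphi_{j-1},\qquad
\Gamma_j=d_W(\D_u,\D_{u'})-V_j .
\]
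For $j\ge2$, let $\pi$ and $\pi'$ be the measures on pairs $(x,y)$ whose densities with respect to $\mu_{j+1}\otimes\mu_j$ are
\[
\exp\frac{\varphi_j(x)+\varphi_{j-1}(y)-\dist(x,y)}\tau
\qquad\text{and}\qquad
\exp\frac{\varphi_{j-2}(x)+\varphi_{j-1}(y)-\dist(x,y)}\tau .
\]
By the definitions of $\varphi_j$ and $\varphi_{j-1}$, the $x$-marginal of $\pi$ is $\mu_{j+1}$ and the $y$-marginal of $\pi'$ is $\mu_j$. So both are probability measures, and
\[
\tau\,\KL(\pi\|\pi')=\E_{\mu_{j+1}}[\varphi_j-\varphi_{j-2}]=\Gamma_{j-1}-\Gamma_j .
\]
In particular $\Gamma_j$ is nonincreasing. Let $\lambda$ be the $y$-marginal of $\pi$. Taking marginals does not increase relative entropy, so \eqref{eq:T1} gives
\[
d_W(\lambda,\mu_j)\le e_j:=L_*\sqrt{2(\Gamma_{j-1}-\Gamma_j)/\tau}.
\]
Since $\KL(\pi\|\mu_{j+1}\otimes\mu_j)\ge0$ and $\varphi_{j-1}$ is $1$-Lipschitz,
\[
d_W(\mu_{j+1},\lambda)\le\E_\pi\dist\le\E_{\mu_{j+1}}\varphi_j+\E_\lambda\varphi_{j-1}\le V_j+e_j .
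\]
The triangle inequality now gives $\Gamma_j\le2e_j$. So whenever $\Gamma_j>0$,
\[
\Gamma_{j-1}-\Gamma_j\ge\frac{\tau\,\Gamma_j^2}{8L_*^2}.
\]

\emph{Step 2: counting turns.} Since $\varphi_1\ge0$, we have $\Gamma_1\le1$. By Step 1, at most $1+8L_*^2/(\tau s)$ indices $j$ have $\Gamma_j\in(s,2s]$. Sum this over the values $s=2^i\eps/10$ below $1$. It follows that at most $\log_2(20/\eps)+160L_*^2/(\tau\eps)$ indices have $\Gamma_j>\eps/10$. This number is less than $k$, so $\Gamma_k\le\eps/10$.

\emph{Step 3: from two functions to one.} Couple $y\sim\D_{u'}$ with a variable $z$ that takes at most $e^n$ values and has $\E\dist(y,z)\le\eps/10$. Given $z$, draw an independent copy $y'$ of $y$. Then $y'\sim\D_{u'}$ and $\E\dist(y,y')\le\eps/5$, and the mutual information of $y$ and $y'$ is at most $n$. The variational formula gives
\[
\varphi_k(y)\le\E\big[\dist(y,y')-\varphi_{k-1}(y')\,\big|\,y\big]+\tau\,\KL\big(\mathrm{law}(y'\mid y)\,\|\,\D_{u'}\big).
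\]
Averaging over $y$ yields $\E_{\D_{u'}}[\varphi_k+\varphi_{k-1}]\le\eps/5+\tau n=0.3\,\eps$. Therefore
\[
\E_{\D_u}\varphi_k-\E_{\D_{u'}}\varphi_k=V_k-\E_{\D_{u'}}[\varphi_k+\varphi_{k-1}]\ge d_W(\D_u,\D_{u'})-0.4\,\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rally}]
Write $D_{u,u'}$ for the function $R_k$. By the rules of the game,
\[
\Val(u)=\max_{u'}\Big[\E_{\D_u}D_{u,u'}-\frac1m\sum_{i=1}^mD_{u,u'}(x_i)\Big].
\]
Our choice of $K$ gives $2k\tau/K\le\eps/10$. So Lemmas~\ref{lem:value} and~\ref{lem:sinkhorn} imply
\begin{equation}\label{eq:separate}
\E_{\D_u}D_{u,u'}-\E_{\D_{u'}}D_{u,u'}\ge d_W(\D_u,\D_{u'})-\eps/2 .
\end{equation}
There are at most $4^p$ functions $D_{u,u'}$. They do not depend on the examples, and each takes values in an interval of length $1$. By Hoeffding's inequality, with probability at least $1-e^{-p}$, all their empirical means are within $\eps/2$ of their means under $\Dreal$.

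On this event $\Val(u)\le d_W(\D_u,\Dreal)+\eps/2$, because each $D_{u,u'}$ is $1$-Lipschitz. For the lower bound, let $u^*$ attain $\OPT$ and take $u'=u^*$. By \eqref{eq:separate},
\begin{align*}
\Val(u)&\ge\E_{\D_u}D_{u,u^*}-\E_{\Dreal}D_{u,u^*}-\eps/2\\
&\ge d_W(\D_u,\D_{u^*})-\OPT-\eps\\
&\ge d_W(\D_u,\Dreal)-2\,\OPT-\eps .
\end{align*}
Finally, if $u$ minimizes $\Val$ to within $\eta$, then $\Val(u)\le\Val(u^*)+\eta\le\OPT+\eps+\eta$. Together with the lower bound, this gives $d_W(\D_u,\Dreal)\le3\,\OPT+\eta+2\eps$.
\end{proof}

\end{document}
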